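# A POLYNOMIAL–EXPONENTIAL THRESHOLD FOR AET SEARCH DIRECTIONS WITH A SAFEGUARDED RATIO TEST IN MONOTONE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interior-point algorithms for monotone linear complementarity problems that use the Newton direction of an algebraic equivalent transformation (AET) $\psi$ and step a fraction $\rho$ of the way to the boundary. They use no neighborhood, potential function or line search. The barrier parameter is tied to $1-\theta$ times the mean complementarity product. The only safeguard is a cap $\Gamma$ on the predicted relative growth of the products. Let $\psi(t)=t^p$, and fix $\theta,\rho\in(0,1)$ and $\Gamma>0$ with $(1-\theta)(1+\Gamma/2)^2<1$. From a central point, the algorithm is polynomial if $p>1/2$, and it can need $2^{\Omega(n)}$ iterations to halve the gap if $0<p\le1/2$. The lower bound includes Darvay's direction and also holds without the cap. For $p>1/2$, the bound improves to $n^{p/(2p-1)}$ up to logarithms when $\Gamma$ is a small multiple of $1/\log n$, or when there is no cap and $\rho^2$ is such a multiple. For $p>1$ and small enough constant $\theta$, a capped infeasible variant is polynomial when its starting point dominates a solution.

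**Mathematics Subject Classification.** 90C33, 90C51, 90C60.

**Keywords.** Monotone linear complementarity problems, Interior-point algorithm, Algebraic equivalent transformation, Ratio test, Iteration complexity.

## 1. INTRODUCTION

Path-following interior-point algorithms (IPAs) solve the monotone linear complementarity problem (LCP) in polynomial time [7]. The AET technique supplies them with new search directions, by rewriting the centering equation $xy=\mu e$ as $\psi(xy/\mu)=\psi(e)$ before it is linearized. Darvay [2] took $\psi(t)=\sqrt t$. Later choices include $\log t$ by Pan *et al.* [12], $\sqrt t/(2(1+\sqrt t))$ by Kheirfam and Haghighi [4], general powers by Kheirfam and Nasrollahi [5], and $t^{5/2}$ by Grimes and Achache [3]. Short-step analyses of such directions keep arriving at the same order, $\mathcal O(\sqrt n\log\frac n\epsilon)$. They therefore do not tell whether the choice of $\psi$ really matters.

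Computations are done differently. Grimes and Achache found their short-step method too slow. In [3, Section 5.2] they replaced it, without analysis, by a method with a constant barrier update and a *ratio test*, which steps a fixed fraction of the way to the boundary. This step rule has long been standard in linear optimization (LO) codes [8].

Polynomial bounds usually rest on stricter rules. The iterates are confined to a neighborhood of the central path, as in the recent work of Ma *et al.* [9], or they are controlled by a proximity function, as in Peng *et al.* [13]. The closest earlier work is that of Kojima *et al.* [6]. For LO and the classical direction, they obtained a polynomial bound from a rule that uses only the distance to the boundary. Their fraction, however, shrinks when this distance is small.

On the negative side, Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for long-step methods. Exponential behavior was found by Megiddo and Shub [10] for affine-scaling trajectories started near the boundary, and by Allamigeon *et al.* [1] over a doubly exponential range of the gap.

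In this paper, we show that under the ratio test the choice of $\psi$ can decide between polynomial and exponential complexity. We modify the practical method of [3] in two ways: the barrier parameter is tied to the gap, and the step may be limited by a cap $\Gamma$. For $\psi(t)=t^p$ and fixed $\theta\in(0,1)$, the results are as follows.

- If $p>1/2$, the algorithm is polynomial from a central point for every fixed $\rho<1$ and every fixed cap with $(1-\theta)(1+\Gamma/2)^2<1$ (Theorem 4.1). This includes the classical direction $p=1$.
- If $p>1/2$ and either $\Gamma=c/\log n$, or there is no cap and $\rho^2=c/\log n$, with $c$ small, then the bound from a central point is $n^{p/(2p-1)}$ up to logarithms (Theorem 4.2). This exponent is known from [13] for methods controlled by a proximity function. It equals $5/8$ for the direction of [3].
- If $p>1$ and $1-\theta>(1-\frac1{2p})^2$, a capped infeasible variant is polynomial for every fixed $\rho<1$, from a starting point that dominates a solution (Theorem 4.3).
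- If $0<p\le1/2$, then for every fixed $\rho$, with a fixed cap or none, halving the gap from a central point can take $2^{\Omega(n)}$ iterations (Theorem 5.1). This also holds for the function of [4] and, without the cap, for $\log t$.

To our knowledge, this is the first exponential separation between AET directions within one algorithm. We do not decide the case $p>1/2$ with fixed $\rho$ and no cap.

Section 2 states the problem, and Section 3 gives the directions and the algorithms. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 concludes.

### NOTATIONS

Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-ones vector. We write $\min w$ and $\max w$ for the extreme components of $w$, and $t_+=\max\{t,0\}$. We assume $n\ge2$ and exact arithmetic. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\psi$, $\theta$ and the other parameters declared to be fixed.

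## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The monotone LCP is
$$y=Mx+q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$
A pair $(x,y)>0$ with $y=Mx+q$ is *strictly feasible*, and $x^Ty$ is its *gap*. It is *central* if all the products $x_iy_i$ are equal.

We call a feasible algorithm *polynomial* if, from any central point of any monotone LCP, it reaches $x^Ty\le\epsilon$ in a number of iterations polynomial in $n$ and
$$\mathcal L:=\log\frac{n\,(x^0)^Ty^0}{\epsilon},\qquad 0<\epsilon<(x^0)^Ty^0 .$$

## 3. THE MODIFIED SEARCH DIRECTIONS FOR LCP

Let $\psi$ be continuously differentiable on $(0,\infty)$ with $\psi'>0$, and put
$$w:=\frac{xy}{\mu},\qquad g(t):=\frac{\psi(1)-\psi(t)}{t\,\psi'(t)}. \tag{2}$$
The function $g$ is continuous, positive on $(0,1)$ and negative on $(1,\infty)$. Linearizing $\psi(w)=\psi(e)$ gives the system
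$$\Delta y-M\Delta x=0,\qquad y\Delta x+x\Delta y=xy\,g(w), \tag{3}$$
which is nonsingular because $M$ is monotone.

We say that $\psi$ has *order* $p>0$ if $t^pg(t)$ lies between two positive constants on $(0,\frac12]$. We call $\psi$ *moderate* if $-g(t)$ lies between two positive constants on $[2,\infty)$. For example:

- $\psi(t)=t^p$ gives $g(t)=(t^{-p}-1)/p$, so it is moderate and of order $p$;
- the function of [4] gives $g(t)=(1-t)/\sqrt t$, so it has order $1/2$;
- $\psi(t)=\log t$ gives $g(t)=-\log t$.

### 3.1. The algorithm

Let $\bar\alpha=\sup\{\alpha\ge0:x+\alpha\Delta x\ge0,\ y+\alpha\Delta y\ge0\}$. For $\rho\in(0,1)$ and $\Gamma\in(0,\infty]$, the step size is
$$\alpha=\min\Big\{\rho\min\{1,\bar\alpha\},\ \frac{\Gamma}{\max g(w)_+}\Big\}, \tag{4}$$
with $\Gamma/0=\infty$. The second term says that no linearized product may grow by a factor above $1+\Gamma$. For $\Gamma=\infty$, (4) is the step rule of [3]. Algorithm 3.1 is stated in Figure 1.

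```
Input
  accuracy ε > 0;  θ, ρ in (0,1);  cap Γ in (0,∞];
  a strictly feasible pair (x⁰, y⁰);
begin
  x := x⁰;  y := y⁰;  μ := +∞;
  while xᵀy > ε do
    μ := min{ μ, (1−θ) xᵀy / n };
    solve (3) and compute α from (4);
    x := x + αΔx;  y := y + αΔy;
  end while
end.
```

FIGURE 1. Algorithm 3.1, the AET algorithm with a ratio test.

**Comment 1.** In [3], $\mu$ is multiplied by $1-\theta$ regardless of progress. For $\psi(t)=t^{5/2}$ we have $g>-2/5$ and $\Delta x^T\Delta y\ge0$, so each step retains more than $3/5$ of the gap. Hence for $\theta>2/5$ the gap cannot follow that schedule, and a small value of $n\mu$ does not certify a small gap. This is why we tie $\mu$ to the gap.

### 3.2. An infeasible variant

Algorithm 3.2 starts from $x^0=y^0=Ue$ and $\mu=U^2$, where $U>0$. It replaces the first equation of (3) by
$$\Delta y-M\Delta x=\theta(Mx+q-y).$$
It takes the step (4) and then sets $\mu:=(1-\theta\alpha)\mu$. It stops when $x^Ty\le\epsilon$ and $\|y-Mx-q\|\le\epsilon$.

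## 4. ANALYSIS OF THE ALGORITHM

Put $\sigma=1-\theta$ and $\gamma=\min\{\Gamma,\rho^2\}$. For one step, define
$$a=\frac{\alpha\Delta x}{x},\qquad b=\frac{\alpha\Delta y}{y},\qquad h=a+b=\alpha g(w),\qquad B=\sum_iw_ig(w_i)^2 .$$
Let $w^+=x^+y^+/\mu=w(e+a)(e+b)$. The next update of $\mu$ can only increase this vector. We write $w^0$ for the vector $w$ of the first iteration.

**Lemma 4.1.** *In both algorithms, $a_i,b_i\ge-\rho$ and $-2<h_i\le\Gamma$, and*
$$\max\{(1-\rho)^2,\ 1-\rho^2+(1-\rho)h_i\}\le\frac{w_i^+}{w_i}\le\Big(1+\frac{h_i}2\Big)^2. \tag{5}$$
*In Algorithm 3.1, moreover, $\sum_iw_ia_ib_i\ge0$ and $\bar\alpha\ge\sqrt{\min w/B}$.*

*Proof.* The bounds on $a,b,h$ follow from (4). Then (5) follows from $1+a_i,1+b_i\ge1-\rho$, from $(a_i+\rho)(b_i+\rho)\ge0$, and from $a_ib_i\le h_i^2/4$.

In Algorithm 3.1, $\sum w_ia_ib_i=\alpha^2\Delta x^TM\Delta x/\mu\ge0$. Hence $\sum w_i(a_i^2+b_i^2)\le\sum w_ih_i^2=\alpha^2B$, which gives the bound on $\bar\alpha$. $\square$

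For the rest of this section, $\psi$ is moderate and of order $p>1/2$, and $r=2p-1>0$. For any fixed $\bar\lambda<1$ we then have
$$tg(t)^2\le C(t^{-r}+t),\quad g(t)\le Ct^{-p}\quad(t>0),\qquad g(t)\ge ct^{-p}\quad(0<t\le\bar\lambda). \tag{6}$$

Instead of a single proximity measure, we follow the distribution of the small products. For $\lambda>0$, let
$$N(\lambda)=\#\{i:w_i<\lambda\},\qquad D(\lambda)=\sum_i\Big(1-\frac{w_i}\lambda\Big)_+ .$$
Let $D^+$ be the same function for $w^+$. Updating $\mu$ does not increase it. From the definitions,
$$D(\lambda)\le N(\lambda)\le\frac{D(\lambda/\kappa)}{1-\kappa}\qquad(0<\kappa<1). \tag{7}$$

The next lemma shows that the small products can lose mass only through the second-order terms of the other products.

**Lemma 4.2.** *Suppose that $\sum w_ia_ib_i\ge-E\alpha$ with $E\ge0$. Let $\lambda'=\lambda/(1-\rho)^2\le\bar\lambda$, and assume $tg(t)\ge2E$ on $(0,\lambda']$. Put $S=\{i:w_i^+<\lambda\}$. If $D^+(\lambda)>D(\lambda)$, then $D^+(\lambda)\le|S|$, $w_i<\lambda'$ for $i\in S$, and*
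$$\sum_{i\in S}w_ig(w_i)<\frac\alpha2\sum_{i\notin S}w_ig(w_i)^2,\qquad \alpha\le C\gamma\lambda^p. \tag{8}$$
*Here $C$ depends only on $\psi$, $\bar\lambda$ and an upper bound less than one for $\rho$.*

*Proof.* The first two claims follow from (7) and (5). Since $\lambda D^+(\lambda)=\sum_S(\lambda-w_i^+)$ and $\lambda D(\lambda)\ge\sum_S(\lambda-w_i)$, we have $\sum_Sw_i^+<\sum_Sw_i$. In particular $S\neq\emptyset$. On the other hand,
$$\sum_S(w_i^+-w_i)=\sum_Sw_ih_i+\sum_Sw_ia_ib_i\ge\alpha\sum_Sw_ig(w_i)-E\alpha-\frac{\alpha^2}4\sum_{i\notin S}w_ig(w_i)^2 .$$
As $E\le\frac12\sum_Sw_ig(w_i)$, the first inequality in (8) follows.

Some $i\in S$ has $w_i^+<w_i$. By Lemma 4.1, this index satisfies $\alpha g(w_i)\le\min\{\Gamma,\rho^2/(1-\rho)\}\le\gamma/(1-\rho)$. Also $g(w_i)\ge c\lambda^{-p}$ by (6). This gives the second inequality. $\square$

### 4.1. A fixed fraction and a fixed cap

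**Lemma 4.3.** *Fix $\rho$, $\Gamma<\infty$ and $C_0$. Suppose that $e^Tw\le C_0n$ and $\sum w_ia_ib_i\ge-E\alpha$ in every iteration, where $E\ge0$. There are constants $\tau,c_*>0$, independent of $n$ and $E$, with the following property. If $0<\zeta\le\min\{c_*,\min w^0\}$ and $tg(t)\ge2E$ on $(0,\zeta/(1-\rho)^2]$, then in every iteration*
$$\min w\ge\frac\zeta2\,(2n)^{-1/\tau}.$$

*Proof.* Take $\bar\lambda=\frac12$, $c_*\le(1-\rho)^2/2$ and $\tau<r$. We prove by induction on the iterations that
$$D(\lambda)\le n(\lambda/\zeta)^\tau\qquad\text{for all }\lambda>0. \tag{9}$$
This is trivial for $\lambda\ge\zeta$, and initially $D(\lambda)=0$ for $\lambda<\zeta$. In the induction step it suffices to treat $\lambda<\zeta$ with $D^+(\lambda)>D(\lambda)$, so Lemma 4.2 applies.

For $i\in S$, the cap and (6) give
$$\frac{\alpha}{w_ig(w_i)}\le\frac{\Gamma}{w_ig(w_i)^2}\le Cw_i^r\le C\lambda^r .$$
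Hence (8) and (6) imply
$$|S|\le C\lambda^r\sum_{i\notin S}(w_i^{-r}+w_i).$$

Put $f_i=\min\{1,(\lambda'/w_i)^r\}$ and $F=\sum_if_i$. Then $f_i=1$ on $S$. For $i\notin S$, (5) gives $w_i\ge\lambda(1+\Gamma/2)^{-2}$, so $(\lambda/w_i)^r\le Cf_i$. Therefore $|S|\le C_1(F-|S|+n\lambda^r)$, where $C_1$ does not depend on $\tau$ or $c_*$. That is,
$$|S|\le\frac{C_1}{1+C_1}\,(F+n\lambda^r).$$

By (7) and (9), for any $\kappa\in(0,1)$,
$$F=\int_0^1N(\lambda'u^{-1/r})\,du\le\frac{(\kappa(1-\rho)^2)^{-\tau}}{(1-\kappa)(1-\tau/r)}\;n\Big(\frac\lambda\zeta\Big)^\tau .$$
Also $n\lambda^r\le c_*^r\,n(\lambda/\zeta)^\tau$. Choose $\kappa$ and $c_*$ so small that
$$\frac{C_1}{1+C_1}\Big(\frac1{1-\kappa}+c_*^r\Big)<1 .$$
For all sufficiently small $\tau$ we then get $D^+(\lambda)\le|S|\le n(\lambda/\zeta)^\tau$. This proves (9). The lemma follows because $D(2\min w)\ge\frac12$. $\square$

The cap also controls the large products.

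**Lemma 4.4.** *Fix $\beta\in(1,1/\sigma)$, and let $(1+\Gamma/2)^2\le\beta$. In every iteration of Algorithm 3.1,*
$$e^Tw\le2n/\sigma,\qquad \max(x^+y^+)\le(1-c\alpha)\max(xy).$$

*Proof.* By (5), $w_i^+\le w_i$ if $w_i\ge1$, and $w_i^+\le\beta$ if $w_i<1$. Consider the most recent iteration in which $\mu=\sigma x^Ty/n$. There $e^Tw=n/\sigma$, and $\mu$ has not changed since. So at present $e^Tw\le n/\sigma+\beta n\le2n/\sigma$.

Since $\mu\le\sigma x^Ty/n$, we have $\max w\ge1/\sigma$. If $w_i\le\beta$, then $w_i^+\le\beta\le\beta\sigma\max w$. If $w_i>\beta$, then $-2<h_i\le-c\alpha$, so $w_i^+\le(1-c\alpha/2)w_i$. As $\beta\sigma<1$ and $\alpha<1$, the second claim follows. $\square$

**Theorem 4.1.** *Let $\psi$ be moderate and of order $p>1/2$. Fix $\theta,\rho\in(0,1)$ and $\Gamma>0$ with $(1-\theta)(1+\Gamma/2)^2<1$. From any strictly feasible point, Algorithm 3.1 stops after*
$$\mathcal O\big(n^C\zeta_0^{-p}\,\mathcal L\big)$$
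*iterations, where $\zeta_0=\min\{1,\min w^0\}$ and $C$ depends only on $\psi,\theta,\rho,\Gamma$. At a central point, $\zeta_0=1$.*

*Proof.* By Lemmas 4.1 and 4.4, Lemma 4.3 applies with $E=0$ and $\zeta=c_*\zeta_0$. So $\min w\ge\underline w:=c\zeta_0n^{-1/\tau}$. By (6), $B\le Cn\underline w^{-r}$ and $\max g(w)\le C\underline w^{-p}$. Lemma 4.1 and (4) now give $\alpha\ge c\underline w^{\,p}/\sqrt n$.

By Lemma 4.4, the gap after $k$ steps is at most $n(x^0)^Ty^0\exp(-ck\underline w^{\,p}/\sqrt n)$. $\square$

### 4.2. An explicit exponent

We now consider two settings, each with $1/n\le\gamma\le c_0/\log n$ for a small constant $c_0$:

- **(a)** $\rho\in(0,1)$ is fixed and $\Gamma=\gamma$;
- **(b)** $\Gamma=\infty$ and $\rho=\sqrt\gamma$.

**Lemma 4.5.** *Let $w^0\ge e$, and let $c_0$ be small enough. In settings (a) and (b), every iteration of Algorithm 3.1 satisfies*
$$B\le Cn,\qquad \min w\ge c(\gamma n)^{-1/r}.$$
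*In setting (b), also $(x^+)^Ty^+\le(1-c\alpha)x^Ty$.*

*Proof.* We first choose constants $0<\lambda_1<\lambda_0<\bar\lambda<1$ with $\lambda_0\le(1-\rho)^2\bar\lambda$. In (a), any such choice will do. In (b), put $t_1=(1+1/\sigma)/2$. Take $\eta>0$ such that $-(t_1-1)g(t)\ge4\eta$ for $t\ge t_1$, and take $\lambda_1<1$ such that $tg(t)\le\eta$ for $t\ge\lambda_1$. Any $\lambda_0<\bar\lambda$ in $(\lambda_1,1)$ then work once $c_0$ is small.

We prove by induction that
$$e^Tw\le2n/\sigma,\qquad D(\lambda)\le A\gamma n\lambda^r\quad(0<\lambda\le\lambda_0), \tag{10}$$
and that $e^Tw=n/\sigma$ in (b). The constant $A$ is chosen below, and $c_0$ is chosen after $A$. These statements hold initially.

*Consequences of (10).* By (7), $N(\lambda)\le CA\gamma n\lambda^r$ for $\lambda\le\lambda_1$. So if the $j$th smallest component $w_{(j)}$ is below $\lambda_1$, then $w_{(j)}^{-r}\le CA\gamma n/j$. Taking $j=1$ gives the bound on $\min w$. Summing over $j$ gives
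$$T:=\sum_{w_i<\lambda_1}w_i^{-r}\le CA\gamma n(1+\log n)\le CAc_0n .$$
For small $c_0$ we have $T\le n$. Then (6) yields $B\le C_2n$, with $C_2$ independent of $A$.

*Propagation of the bound on $D$.* Let $\lambda\le\lambda_0$ and $D^+(\lambda)>D(\lambda)$. Lemma 4.2 with $E=0$ gives
$$\sum_Sw_i^{1-p}\le C\gamma\lambda^pn .$$
Fix $\kappa\le\frac12$ with $(2\kappa)^r\le\frac14$. The number of indices with $w_i<\kappa\lambda$ is at most $2D(2\kappa\lambda)\le\frac12A\gamma n\lambda^r$. The remaining indices of $S$ have $\kappa\lambda\le w_i\le C\lambda$, so $w_i^{1-p}\ge c\lambda^{1-p}$. Their number is therefore at most $C_3\gamma n\lambda^r$, with $C_3$ independent of $A$. Taking $A=2C_3$ gives $D^+(\lambda)\le|S|\le A\gamma n\lambda^r$.

*The gap.* In (a), the bound on $e^Tw$ comes from Lemma 4.4. In (b), we have $\sum_{w_i\ge t_1}w_i\ge n/\sigma-nt_1=n(t_1-1)$. Also $tg(t)\le Ct^{-r}$ for $t<1$. Hence, for small $c_0$,
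$$\sum_iw_ig(w_i)\le-4\eta n+\eta n+CT\le-2\eta n .$$
Since $\alpha\le\rho$ is small, (5) gives
$$e^Tw^+\le e^Tw-2\eta n\alpha+\tfrac14\alpha^2C_2n\le(1-\eta\sigma\alpha)\,e^Tw .$$
So the gap decreases as claimed, and the next update of $\mu$ restores $e^Tw=n/\sigma$. $\square$

**Theorem 4.2.** *Let $\psi$ be moderate and of order $p>1/2$, fix $\theta\in(0,1)$, and suppose $\min(x^0y^0)\ge(1-\theta)(x^0)^Ty^0/n$. In settings (a) and (b), with $c_0$ small enough, Algorithm 3.1 stops after*
$$\mathcal O\big(\gamma^{-1}(\gamma n)^{p/(2p-1)}\,\mathcal L\big)$$
*iterations.*

*Proof.* We have $\rho\ge\sqrt\gamma$ and $\Gamma\ge\gamma$. By Lemmas 4.1 and 4.5,
$$\rho\bar\alpha\ge c\sqrt\gamma\,(\gamma n)^{-1/(2r)}n^{-1/2}=c\gamma(\gamma n)^{-p/r}.$$
The same lower bound holds for $\rho$ and, by (6), for $\Gamma/\max g(w)_+$. Hence it holds for $\alpha$. Now use the decrease given by Lemma 4.4 in (a) and by Lemma 4.5 in (b). $\square$

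For $\gamma=c_0/\log n$, the bound is $\mathcal O(n\mathcal L)$ for the classical direction and $\mathcal O(n^{5/8}(\log n)^{3/8}\mathcal L)$ for $\psi(t)=t^{5/2}$.

### 4.3. Infeasible starting points

**Theorem 4.3.** *Let $\psi(t)=t^p$ with $p>1$. Fix $\rho\in(0,1)$, $\Gamma\in(0,\infty)$ and $\theta>0$ with $1-\theta>(1-\frac1{2p})^2$. If (1) has a solution with $x^*,y^*\le Ue$, then Algorithm 3.2 stops after*
$$\mathcal O\Big(n^C\log\Big(2+\frac{nU^2+\|y^0-Mx^0-q\|}{\epsilon}\Big)\Big)$$
*iterations, where $C$ depends only on $p,\theta,\rho,\Gamma$.*

*Proof.* Choose $t_2>1$ such that $k=-g(t_2)$ satisfies $k-k^2/4\ge\theta$. If $w_i\ge t_2$, then (5) gives $w_i^+\le(1-\alpha k/2)^2w_i\le(1-\theta\alpha)w_i$. So $w_i$ does not increase, even after the update of $\mu$. Consequently
$$\max w\le W:=t_2(1+\Gamma/2)^2/\sigma$$
in every iteration.

Put $\nu=\mu/U^2$. The residual $y-Mx-q$ equals $\nu$ times its initial value. We use the usual comparison point of infeasible methods [15], namely $(\tilde x,\tilde y)=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$. It has the same residual, so $(x-\tilde x)^T(y-\tilde y)\ge0$. Since $x^*+y^*\le Ue$, we also have $\tilde x^T\tilde y\le n\mu$. Hence
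$$\nu U\,e^T(x+y)\le\tilde x^Ty+\tilde y^Tx\le(W+1)n\mu .$$

Define the nonnegative vectors $\hat a=\theta\nu(x^0-x^*)/x$ and $\hat b=\theta\nu(y^0-y^*)/y$. Then
$$\sum_iw_i(\hat a_i+\hat b_i)\le(W+1)n,\qquad w_i\hat a_i\hat b_i\le1 .$$
Moreover $\Delta y+y\hat b=M(\Delta x+x\hat a)$, so
$$\sum_iw_i(a_i+\alpha\hat a_i)(b_i+\alpha\hat b_i)\ge0. \tag{11}$$

As $a_i,b_i\le\Gamma+\rho$, (11) implies $\sum w_ia_ib_i\ge-E\alpha$ with $E=Cn$. Because $p>1$, we have $tg(t)\ge2E$ for $t\le cn^{-1/(p-1)}$. Lemma 4.3 therefore gives $\min w\ge cn^{-C}$, and (6) gives $B\le Cn^C$.

From (11) we also obtain
$$\sum_iw_i\big[(a_i+\alpha\hat a_i)^2+(b_i+\alpha\hat b_i)^2\big]\le2\alpha^2\Big(B+\frac{Cn^2}{\min w}\Big).$$
Thus $|a_i|,|b_i|\le C\alpha(\sqrt{B/\min w}+n/\min w)$, so $\bar\alpha\ge cn^{-C}$. By (4) and (6), $\alpha\ge cn^{-C}$. Each step multiplies $\mu$ and the residual by $1-\theta\alpha$, while $x^Ty\le Wn\mu$. This proves the bound. $\square$

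## 5. WORST-CASE RESULTS

Fix $\psi$ and $\theta,\bar\rho\in(0,1)$, and let $\rho\le\bar\rho$. We assume that

**(E)** either $\psi$ has order $p\le1/2$, or $\Gamma=\infty$ and $\sqrt t\,g(t)$ is bounded on $(0,1]$.

In both cases $H_0=\sup_{0<t\le1}\sqrt t\,g(t)$ is finite. Constants in this section depend only on $\psi,\theta,\bar\rho$.

### 5.1. The test problem

**Problem 1.** Let $1\le m\le n/4$, and put
$$L=\Big\lceil\frac4{1-\bar\rho}\Big\rceil,\qquad \omega=\lceil\sqrt{n-m}\,\rceil,\qquad d_j=\frac{n-m}{20\,\omega}\,(2L)^{1-j}\quad(j\ge1).$$
Note that $\sqrt n/60\le d_1\le\sqrt n$. With $q_1=-37d_1$ and $q_{j+1}=q_j-d_j$, define $y=Mx+q$ by
$$y_j=x_j+2\sum_{i<j}x_i+\frac2\omega\sum_{i>m}x_i+q_j\quad(j\le m),\qquad y_i=x_i\quad(i>m).$$

The leading block of $M$ is Murty's triangular matrix [11], and each entry of $M$ and $q$ has $\mathcal O(n)$ bits. The problem is monotone: with $P=\sum_{j\le m}x_j$ and $Q=\omega^{-1}\sum_{i>m}x_i$,
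$$x^TMx=P^2+2PQ+\sum_{i>m}x_i^2\ge(P+Q)^2 .$$

We run Algorithm 3.1 from the central point with $x^0y^0=e$. The variables $x_i=y_i$ with $i>m$ keep a common value $\xi$, which is initially $1$. For $j\le m$, put
$$z_j=y_j-x_j,\qquad s_j=x_j+y_j,\qquad R_j=\sqrt{x_jy_j},\qquad g_j=g(w_j).$$
Then
$$z_1=(40\xi-37)d_1,\qquad z_{j+1}=s_j-d_j,\qquad s_j^2=z_j^2+4R_j^2. \tag{12}$$
With $\xi=R_j=1$, these relations determine the starting point. Writing $\Delta z_j=\Delta y_j-\Delta x_j$, system (3) gives
$$a_j=\alpha\,\frac{y_jg_j-\Delta z_j}{s_j},\qquad b_j=\alpha\,\frac{x_jg_j+\Delta z_j}{s_j},\qquad \Delta z_{j+1}=\frac{z_j}{s_j}\Delta z_j+\frac{2R_j}{s_j}R_jg_j. \tag{13}$$

If $R_j$ is small, then $z_{j+1}$ is close to $|z_j|-d_j$, so each level doubles the number of oscillations. We shall show that the second-order error of the ratio-test steps makes the $R_j$ small, and that under (E) the centering term is too weak to restore them.

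**Lemma 5.1.** *There are constants $c_1\le\frac14$, $H\ge1$ and $v\in(0,1]$ such that the following holds for $m\le c_1n$, with $V=v\sqrt n$. As long as $\xi\ge\frac12$, each step satisfies $g(w)\ge-He$ and, for $j\le m$,*
$$R_j|g_j|\le H,\qquad R_j^+\le R_j+\tfrac12H\alpha,\qquad \Delta z_1\le-2V,\qquad|\Delta z_j|\le C\sqrt n .$$

*Proof.* We have $\mu\le\sigma<1$. By (5), a product with $w_i\ge1$ does not increase, while $w_i<1$ gives $\sqrt{x_i^+y_i^+}\le\bar R:=1+H_0/2$. So all products stay below $\bar R^2$.

While $\xi\ge\frac12$, the mean product is at least $1/8$, so $\mu\ge\sigma/8$. Thus $w$ is bounded above, which gives the bounds on $g(w)$ and $R_j|g_j|$. The bound on $R_j^+$ follows from (5).

For small $c_1$, the mean product is at most $\xi^2(1+4c_1\bar R^2)\le\xi^2/\sqrt\sigma$. So $\xi^2/\mu\ge\sigma^{-1/2}>1$, and $\Delta z_1=20d_1\xi\,g(\xi^2/\mu)$ lies between $-C\sqrt n$ and $-c\sqrt n$. Finally, (12), (13) and the Cauchy–Schwarz inequality give $\Delta z_{j+1}^2\le\Delta z_j^2+H^2$. $\square$

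### 5.2. Counting the iterations

Assume $m\le c_1n$. All steps considered below start with $\xi\ge\frac12$. Let $\ell\ge1$ be an integer, to be chosen later, and put
$$\delta=\frac{8HL(2L)^{2\ell}}{V},\qquad V_j=\big(2-33(j-1)\delta^2\big)V .$$
We assume $33m\delta^2\le1$, so that $V\le V_j\le2V$ for $j\le m$.

**Lemma 5.2.**

(i) *Let $j<m$. If $R_j\le2\delta s_j$ and $|\Delta z_j|\ge V_j$, then $|\Delta z_{j+1}|\ge V_{j+1}$, and $\Delta z_{j+1}$ has the sign of $z_j\Delta z_j$.*

(ii) *Let $d>0$. If $|z_j|\ge Ld$ and $R_j^+\le2d$, then $z_j^+$ has the sign of $z_j$, and $|z_j^+|\ge3d$.*

*Proof.* (i) By (12), $|z_j|/s_j\ge1-16\delta^2$. So the first term of $\Delta z_{j+1}$ in (13) has modulus at least $V_j-32\delta^2V$. The second has modulus at most $4\delta H\le\delta^2V$.

(ii) The larger of $x_j,y_j$ is at least $Ld$, so after the step it is at least $(1-\rho)Ld\ge4d$. The other variable is then at most $(2d)^2/(4d)=d$. $\square$

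A *passage of level $j\le m$* is a run of consecutive steps with the following properties, for some sign $\varsigma\in\{-1,1\}$:

- **(P1)** it starts at an iterate with $-Ld_j\le\varsigma z_j\le-3d_j$, and its last step is cut at the point where $\varsigma z_j=3d_j$;
- **(P2)** $\varsigma\Delta z_j\ge V_j$ in each of its steps;
- **(P3)** $s_i\ge d_j/2$ for all $i<j$ at the start of each of its steps.

Lemmas 5.1 and 5.2 remain valid for a cut step. The step sizes of a passage sum to at most $(L+3)d_j/V\le2Ld_j/V$. Therefore
$$H\sum\alpha\le\tfrac14\delta\,d_{j+2\ell}. \tag{14}$$

**Lemma 5.3.** *Let $j<m$. A passage of level $j$ throughout which $R_j,R_{j+1}\le\delta d_{j+1}$ contains two passages of level $j+1$ with no common step.*

*Proof.* Recall that $Ld_{j+1}=d_j/2$. Since $z_j$ changes sign, Lemma 5.2(ii) with $d=d_{j+1}/2$ shows that some iterate $k_*$ of the passage has $|z_j|<d_j/4$. There $s_j\le|z_j|+2R_j<d_j/2$, so $z_{j+1}<-Ld_{j+1}$. At both ends of the passage, $z_{j+1}\ge2d_j>Ld_{j+1}$.

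Consider the first point of the passage where $z_{j+1}=-3d_{j+1}$, and the last iterate before it with $z_{j+1}\ge Ld_{j+1}$. By Lemma 5.2(ii), the next iterate has $3d_{j+1}\le z_{j+1}<Ld_{j+1}$. The steps from this iterate to that point satisfy (P1) at level $j+1$, with sign $-1$.

Each of these steps starts with $|z_{j+1}|\le d_j/2$, hence with $s_j\ge d_j/2$. This gives (P3), and also $R_j\le2\delta s_j$ and $|z_j|\ge d_j/4$. These steps precede $k_*$ and $\varsigma z_j$ is increasing, so $\varsigma z_j<0$. Lemma 5.2(i) now gives (P2).

The same argument, started at $k_*$ with the sign of $z_{j+1}$ reversed, gives a passage with sign $+1$. In it $\varsigma z_j>0$. $\square$

The next lemma is the only place where we use that the ratio test takes long steps.

**Lemma 5.4.** *There is $\vartheta=c\gamma^2\in(0,1)$, with $c$ independent of $\ell$, having the following property. Suppose that $R_i\le\delta d_j$ for $j\le i\le m$ throughout a passage of level $j$. Then one of its steps, taken uncut, satisfies*
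$$R_i^+\le(1-\vartheta)R_i+H\alpha\qquad(j\le i\le m). \tag{15}$$

*Proof.* Call a step *early* if it starts with $\varsigma z_j\le-2d_j$. The early steps are consecutive and together move $z_j$ by at least $d_j$. By Lemma 5.1,
$$\sum_{\text{early}}\alpha\ge c\,d_j/\sqrt n. \tag{16}$$

At the start of an early step, (12) gives $z_i\ge2d_j-(d_j+\dots+d_{i-1})\ge d_j/2$ for $j<i\le m$. Together with (P3), this shows that $s_i\ge d_j/2$ for all $i\le m$. For $i>j$ we have $0\le z_i\le s_{i-1}$. Hence $s_i^2\le(L^2+4m\delta^2)d_j^2\le4L^2d_j^2$ for $i\ge j$. Repeated use of Lemma 5.2(i) gives
$$\frac{|\Delta z_i|}{s_i}\ge\frac V{2Ld_j}\qquad(j\le i\le m). \tag{17}$$
For $i>m$ we have $a_i=b_i=h_i/2$. So (13) and Lemma 5.1 give a constant $C_4\ge1$ with
$$a_i,b_i\ge-C_4\,\alpha\sqrt n/d_j\qquad(1\le i\le n). \tag{18}$$
In particular, $\rho\min\{1,\bar\alpha\}\ge\gamma d_j/(C_4\sqrt n)$.

*Some early step has $\alpha\ge\alpha_0:=c_2\gamma d_j/\sqrt n$, if the constant $c_2\le1/C_4$ is small enough.* Suppose not. Then the cap is active in every early step, so $\Gamma<\infty$ and $\psi$ has order $p$. Since $\max g(w)>\Gamma/\alpha_0\ge1/c_2$, for small $c_2$ we have $\min w\le\frac14$ and
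$$c\,\Gamma(\min w)^p\le\alpha\le C\,\Gamma(\min w)^p .$$
By (18), the lower bounds in (5) hold with $C_4c_2\gamma$ in place of $\rho$. An index with $w_i\le2\min w$ has $h_i\ge c\Gamma\ge c\gamma$, so $w_i^+\ge(1+c\gamma)w_i$ for small $c_2$. Every other index has $w_i^+\ge\frac32\min w$.

Thus $\min w$ grows by a factor of at least $1+c\gamma$ in each early step, with $c$ independent of $c_2$. Summing a geometric series gives $\sum_{\text{early}}\alpha\le C\alpha_0/\gamma=Cc_2d_j/\sqrt n$. For small $c_2$ this contradicts (16).

*Such a step satisfies (15).* By (17), $\alpha|\Delta z_i|/s_i\ge\chi$ for $j\le i\le m$, where $\chi=c\gamma\le1$. By (13), $\frac12|b_i-a_i|\ge\chi-\frac12|h_i|$. We also have $R_i|h_i|\le H\alpha$ and
$$(R_i^+/R_i)^2=(1+h_i/2)^2-(b_i-a_i)^2/4 .$$
If $|h_i|\le\chi$, this gives $R_i^+\le R_i(1+h_i/2-\chi^2/12)$. If $|h_i|>\chi$, then $\chi R_i\le H\alpha$ and $R_i^+\le R_i+\frac12H\alpha$. In both cases (15) holds with $\vartheta=\chi^2/12$. $\square$

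**Theorem 5.1.** *Assume (E), let $\rho\le\bar\rho$, and put $\gamma=\min\{\Gamma,\rho^2\}$. There is a constant $C=C(\psi,\theta,\bar\rho)$ such that, for every $n\ge(2/\gamma)^C$ and a suitable $m$, Algorithm 3.1 needs at least*
$$2^{(\gamma/2)^Cn}$$
*iterations to halve the gap of Problem 1, starting from the central point $x^0y^0=e$.*

*Proof.* Let $\ell$ be the least positive integer with
$$(1-\vartheta)^{2^\ell-2}\le\tfrac12(2L)^{-\ell}. \tag{19}$$
Then $\ell\le C\log(2/\gamma)$, so $\delta\le(2/\gamma)^C/\sqrt n$. Put $m=\lfloor\min\{c_1n,1/(33\delta^2)\}\rfloor$.

While $\xi\ge0.85$, the gap is at least $0.85^2\cdot\frac34n>n/2$. So we may assume that $\xi$ eventually falls to $0.85$. By (12) and Lemma 5.1, the steps up to that point form a passage of level $1$.

Call a passage of level $j$ *sharp* if it starts with $R_i\le\frac12\delta d_{j+\ell}$ for $j\le i\le m$. The passage of level $1$ is sharp, because it starts with $R_i=1$ and
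$$\tfrac12\delta d_{1+\ell}=4HL(2L)^\ell d_1/V\ge1 .$$

Consider a sharp passage of level $j$ with $j+\ell\le m$. By Lemma 5.1 and (14), $R_i\le\delta d_{j+\ell}$ for $i\ge j$ throughout it. Applying Lemma 5.3 at $\ell$ successive levels, we find $2^\ell$ passages of level $j+\ell$ inside it, with no common steps. By Lemma 5.4, each contains a step satisfying (15) for all $i\ge j+\ell$. By (14) and (19), each of the last two therefore starts with
$$R_i\le(1-\vartheta)^{2^\ell-2}\cdot\tfrac12\delta d_{j+\ell}+\tfrac14\delta d_{j+2\ell}\le\tfrac12\delta d_{j+2\ell}\qquad(i\ge j+\ell).$$
So a sharp passage of level $j$ contains two sharp passages of level $j+\ell$ with no common step.

By induction, the passage of level $1$ has at least $2^{\lfloor(m-1)/\ell\rfloor}$ steps. The bounds on $\ell$ and $\delta$ give the stated estimate after enlarging $C$. $\square$

Combining Theorems 4.1 and 5.1 gives the threshold.

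**Corollary 5.1.** *Let $\psi(t)=t^p$ with $p>0$. Fix $\theta,\rho\in(0,1)$ and $\Gamma>0$ with $(1-\theta)(1+\Gamma/2)^2<1$. Then Algorithm 3.1 is polynomial if and only if $p>1/2$. For $p\le1/2$, it needs $2^{\Omega(n)}$ iterations in the worst case to halve the gap.*

**Comment 2.** The threshold is not caused by the cap. With $\Gamma=\infty$ and $\rho^2=c_0/\log n$, Theorem 4.2 gives a polynomial bound for $p>1/2$, while Theorem 5.1 gives the lower bound $2^{n/(\log n)^{\mathcal O(1)}}$ for $p\le1/2$.

## 6. CONCLUSION AND REMARKS

With a safeguarded ratio test, the behavior of $\psi$ near zero can decide between polynomial and exponential complexity, and short-step analyses do not see this behavior. For instance, take $\theta=0.9$, $\rho=0.99$ and $\Gamma=4$. Then Algorithm 3.1 is polynomial for the direction $\psi(t)=t^{5/2}$ of [3] and exponential for Darvay's direction $\psi(t)=\sqrt t$. The former direction also yields a polynomial infeasible algorithm for any fixed $\theta<9/25$.

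These are worst-case asymptotic statements, and we report no numerical experiments. The exponents in Theorems 4.1 and 4.3 have not been optimized, and our proof makes them large when $\rho$ is close to one. The dimension required in Theorem 5.1 is also large.

We have not determined the complexity for $p>1/2$ with a fixed fraction and no cap, nor that of the infeasible variant for $1/2<p\le1$. The extension to $P_*(\kappa)$-LCPs is also left for future work.
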